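# Learning General Halfspaces with Massart Noise on Every Log-Concave Subpopulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of general halfspaces on $\mathbb R^d$ with Massart noise of rate at most $\eta\le 1/2$, where the goal is to match the Bayes optimal classifier. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis showed that under the Gaussian distribution the Statistical Query complexity of this task is quasi-polynomial. We show that quasi-polynomial time suffices far beyond the Gaussian. Put $\beta=1-2\eta$.

- For $\eta<1/2$ and an **arbitrary** marginal, we compute in time $2^{\mathrm{polylog}(d/(\epsilon\beta))}$ one classifier that agrees with the target, up to mass $\epsilon$, on **every** log-concave subpopulation. Nothing is assumed about the rest of the marginal.
- Under any mixture of $m$ log-concave distributions, with arbitrary means, covariances and weights, we find a halfspace of error $\mathrm{OPT}+\epsilon$ in time $2^{\mathrm{polylog}(dm/(\epsilon\beta))}$.
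- For $\eta=1/2$ the second result holds with $1/\beta$ replaced by a condition number of the mixture. For a single unknown log-concave marginal the time is $2^{\mathrm{polylog}(d/\epsilon)}$.

The algorithms never estimate the marginal. They rest on a dichotomy. Either a low-degree sign-matching polynomial exposes the errors of the current predictor, or a sum-of-squares program finds an ellipsoid that separates those errors from part of the data.

## 1 Introduction

This paper asks how much of the marginal distribution must be well behaved for a noisy halfspace to be learned optimally.

### 1.1 Background

A halfspace is a function $f(x)=\mathrm{sign}(\ell^*(x))$ with $\ell^*$ affine. It is *homogeneous* if $\ell^*$ is linear.

**Definition 1.1 (Massart Noise).** A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ with marginal $\mu$ has *$\eta$-Massart noise* with respect to $f$ if $\Pr[y\ne f(x)\mid x]\le\eta$ almost surely. Here $\eta\le1/2$. We write $\beta=1-2\eta$ and $\mathrm{OPT}=\Pr[y\neq f(x)]$.

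The case $\eta=1/2$ is called *general* Massart noise, or benign noise. It says only that $f$ is Bayes optimal.

### 1.2 Motivation for this Work

For arbitrary marginals, error $\eta+\epsilon$ is achievable in polynomial time [DGT19], and there is strong evidence that smaller error is not [NT22, DKMR22]. Error $\mathrm{OPT}+\epsilon$ is achievable in time $\mathrm{poly}(d/(\epsilon\beta))$ for homogeneous halfspaces under isotropic log-concave marginals [DKTZ20].

The closest earlier work is [DKKTZ22], which treats general halfspaces under the Gaussian. It gives running time $d^{O(\log(1/(\epsilon\beta)))}$ for $\eta<1/2$, and $d^{O(\log(1/\epsilon))}2^{\mathrm{poly}(1/\epsilon)}$ for $\eta=1/2$. It also proves a Statistical Query (SQ) lower bound of $d^{\Omega(\log(1/\epsilon))}$. Massart noise is therefore much easier than agnostic noise, which costs $d^{\Omega(1/\epsilon^2)}$ in the SQ model [DKPZ21].

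Later results of this kind still use a Gaussian reference. They cover reliable learning [DRZ24], testable learning [DIKL26], and reliable learning under reweighted Gaussians [DIKM26].

For one log-concave marginal, recent agnostic learners reach error $O(\mathrm{OPT})+\epsilon$ or $(1+c)\mathrm{OPT}+\epsilon$ [DKM26, Zhe26]. Under Massart noise, however, $\mathrm{OPT}$ is typically a constant. For error $\mathrm{OPT}+\epsilon$ under all log-concave marginals, the best published bound we know is the $d^{2^{\mathrm{poly}(1/\epsilon)}}$ of polynomial regression [KKMS08].

**Mixtures.** Data usually come from many subpopulations. One cannot begin by learning them, since even a mixture of $m$ Gaussians has SQ complexity $d^{\Omega(m)}$ [DKS17].

**Question 1.2.** *Is error $\mathrm{OPT}+\epsilon$ achievable in quasi-polynomial time under mixtures of polynomially many log-concave distributions?*

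**Partially structured marginals.** The Massart model lets an adversary choose the noise rates. It is natural to let the adversary choose most of the examples too.

**Question 1.3.** *If an unknown small part of the marginal is log-concave and the rest is arbitrary, can the target be learned on that part?*

### 1.3 Our Results

We answer both questions affirmatively. Our log-concave distributions may be supported on proper affine subspaces. We write $\mu\wedge\nu$ for the largest measure dominated by both $\mu$ and $\nu$.

**Definition 1.4.** The *log-concave content* of a set $A$ is $\mathrm{lc}_\mu(A)=\sup_\nu(\mu\wedge\nu)(A)$, where $\nu$ ranges over all log-concave probability measures. We call $\mu$ *$m$-covered* if $\mu\le\nu_1+\dots+\nu_m$ for some log-concave probability measures $\nu_i$.

Every mixture of $m$ log-concave distributions is $m$-covered. Conditioning it on an arbitrary event of probability $w$ gives an $m\lceil 1/w\rceil$-covered distribution. Since $\min(a,\sum b_i)\le\sum\min(a,b_i)$, an $m$-covered $\mu$ satisfies
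$$\mu(A)\le m\cdot\mathrm{lc}_\mu(A).\tag{1}$$

All the algorithms below succeed with probability at least $9/10$. Their time bounds also bound the number of samples and the time to evaluate the hypothesis.

**Theorem 1.5 (Arbitrary Marginals).** *Let $\mathcal D$ have $\eta$-Massart noise with respect to a halfspace $f$, with $\eta<1/2$ and an arbitrary marginal $\mu$. In time $2^{\mathrm{polylog}(d/(\epsilon\beta))}$ one can compute a classifier $h$ with*
$$\mathrm{lc}_\mu(\{h\ne f\})\le\epsilon .$$
*In particular, $\Pr_\nu[h\neq f]\le\epsilon/w$ holds simultaneously for all decompositions $\mu=w\nu+(1-w)\mu'$ with $\nu$ log-concave.*

**Theorem 1.6 (Mixtures).** *If in addition $\mu$ is $m$-covered, one can compute a halfspace of error at most $\mathrm{OPT}+\epsilon$ in time $2^{\mathrm{polylog}(dm/(\epsilon\beta))}$.*

**Theorem 1.7 (General Massart Noise).** *Let $\mathcal D$ have $1/2$-Massart noise with respect to $\mathrm{sign}(\ell^*)$ and an $m$-covered marginal $\mu$. Suppose $\mathbf E_\mu(\ell^*)^2\le1$ and $\mu(|\ell^*|<\tau)\le\epsilon/4$. Then one can compute a halfspace of error at most $\mathrm{OPT}+\epsilon$ in time $2^{\mathrm{polylog}(dm/(\epsilon\tau))}$.*

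*If $\mu$ is a mixture of $m$ log-concave distributions, each with covariance at least $\mathrm{Cov}(\mu)/\kappa$, one may take $\tau=\Omega(\epsilon^{3/2}/\sqrt\kappa)$ for every target. For log-concave $\mu$ the time is therefore $2^{\mathrm{polylog}(d/\epsilon)}$.*

For $\epsilon=1/\mathrm{poly}(d)$, Theorem 1.7 improves the time bound of [DKKTZ22] from exponential to quasi-polynomial even for the Gaussian. The method also applies to polytopes.

**Corollary 1.8.** *Intersections of $t$ halfspaces are PAC learnable from clean labels under every $m$-covered marginal in time $2^{\mathrm{polylog}(dmt/\epsilon)}$.*

For comparison, [DKM26] treats constant $t$ under one log-concave marginal, although it also tolerates adversarial labels.

**Remark 1.9.** By [DKKTZ22], SQ algorithms need quasi-polynomial complexity already for one Gaussian. We do not match the exponent of that lower bound: our polylogarithms have large, unoptimized degree. The classifier in Theorem 1.5 need not be a halfspace.

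### 1.4 Brief Overview of Techniques

We maintain a real-valued predictor of $\mathbf E[y\mid x]$ and improve it whenever a test refutes it, as in [TTV09, HKRR18]. A hybrid argument turns the test into an update [Vad17, KL18]. The test uses polynomials with the same sign as the target. Sign-matching polynomials, and polynomials that imitate an exponential shift, both come from [DKKTZ22].

For general marginals such polynomials become useful only after the data are reweighted. Our contribution is an efficient search for the right weights, and in particular the rounding argument of Lemma 5.4. The search builds on several known tools:

- filtering, with branching, from robust statistics [DKKLMS16, DKS18, KSS18];
- rounding pseudo-expectations by conditioning or reweighting [BRS11, BKS17];
- applying Gaussian comparison inequalities to norms defined by pseudo-expectations [DHPT25].

Cutting space according to moment information also appears in [DKM26], where the reference distribution is log-concave.

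### 1.5 Organization

Section 2 gives an informal overview and Section 3 the preliminaries. Section 4 extracts a well-behaved subsample from any set of large content. Section 5 constructs the certificates. Section 6 proves the results above.

## 2 Detailed Technical Overview

**Certificates and sharp edges.** Suppose our predictor $p$ is positive on the data, but $\ell^*<0$ on a subpopulation $\rho$. Normalize $\ell^*$ in $L^2$ of the data. For a polylogarithmic even $k$ and $R=k^{0.6}$, consider
$$P=\ell^*\,(1-\ell^*/R)^k .$$
The Massart condition gives $\mathbf E[yP]\ge0$. So $\mathbf E[pP]<0$ refutes $p$.

This can fail in two ways. First, $\ell^*$ may have heavy tails, which we remove by filtering. Second, $\ell^*$ may have a *sharp edge*, meaning that its negative values are tiny compared with its norm. An example is $x_1+1-\epsilon$ on the cube $[-1,1]^d$.

In the second case $\ell^*$ is tiny on $\rho$. We then look for any quadratic form that is much smaller on $\rho$ than on the data. Restricting to one of its ellipsoids keeps nearly all of $\rho$ and discards a noticeable fraction of the data. This can happen only polylogarithmically often.

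**Sharp edges can be enumerated.** The support of a log-concave distribution contains half the mass of the Gaussian with the same mean and covariance, shrunk by a polylogarithmic factor. Hence functions with sharp edges cannot vary in many directions on $\rho$.

We prove a version of this for pseudo-expectations. We reweight along a random walk whose steps are points of $\rho$. A convex potential grows at a rate given by the pseudo-variance on $\rho$, and the Gaussian comparison bounds its total growth. So some reweighting has small pseudo-variance on $\rho$.

If the pseudo-variance on the whole data is large, we have found the quadratic form. Otherwise we have found an actual function with a sharp edge. We exclude its neighborhood and repeat. The algorithm does not know $\rho$, but the walks are short enough to try all of them.

## 3 Preliminaries

**Notation.** Append a coordinate equal to $1$ to each example and put $n=d+1$. Affine functions become vectors, with $\ell(x)=\langle\ell,x\rangle$. Let $g(x)=\mathbf E[y\mid x]$. The Massart condition reads $fg\ge\beta$, and the error of $h$ is $\mathrm{OPT}+\mathbf E[|g|\mathbf 1\{h\ne f\}]$. A *form* is a positive semidefinite quadratic form. The letters $c,C$ denote absolute constants.

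**Parameters.** Fix $\alpha\le1/100$. Let $\Lambda$ be the least even integer above $C_0\log(n/\alpha)$, with $C_0$ a large constant. Set
$$k=\Lambda^{C_1},\qquad R=k^{0.6},\qquad B=k^2/\alpha .$$
We write $a\lesssim b$ if $a\le\Lambda^Cb$ for a constant $C$ that **does not depend on $C_1$**, and likewise for the semidefinite order. The integer $C_1$ is chosen last, so that every quantity $\lesssim k^{-0.1}$ below is as small as required. In particular,
$$\alpha^{-4}\le2^{\Lambda/2},\qquad(4B\alpha^{-4})^{1/k}\le1+2k^{-0.9}\le 1+1/R.\tag{2}$$

**Log-concave distributions.** Conditioning on a convex set of positive measure preserves log-concavity.

**Fact 3.1.** *Let $\nu$ be log-concave.*

(a) [Bor74] *For every seminorm $\phi$ and $t>0$, $\ \nu(\phi>t\,\mathbf E_\nu\phi)\le2e^{-ct}$.*

(b) [CW01] *For every form $Q$ with $\mathbf E_\nu Q>0$ and every $\theta>0$, $\ \nu(Q\le\theta\,\mathbf E_\nu Q)\le C\sqrt\theta$.*

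**Fact 3.2 (Gaussian Comparison).** *There is $K_0\le C\log^Cn$ with the following property. Let $X$ be log-concave in $\mathbb R^n$ with mean $b$ and covariance $\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$.*

(a) *For every seminorm $\phi$, $\ \mathbf E\phi(X-b)\le K_0\,\mathbf E\phi(G)$.*

(b) *If $X$ lies almost surely in a closed convex set $\mathcal C$, then $\Pr[b+G/K_0\in\mathcal C]\ge1/2$.*

Part (a) is due to Eldan and Lehec [EL14], and part (b) to Bizeul and Klartag [BK25]. Both are combined here with the bound $O(\log n)$ on the Poincaré constant of isotropic log-concave measures [Kla23]. Appendix A recalls the proof of (b).

**Pseudo-expectations.** A degree-$j$ pseudo-expectation $\tilde{\mathbf E}$ is a linear functional on polynomials of degree at most $j$ in $\ell\in\mathbb R^n$, with $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}q^2\ge0$. It *satisfies* a constraint $u\ge0$ if $\tilde{\mathbf E}[uq^2]\ge0$ whenever the degree allows.

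Nonnegative univariate polynomials and nonnegative homogeneous polynomials in two variables are sums of squares. This gives the following standard facts for even $i\le j$. On polynomials of degree at most one, $\|a\|=(\tilde{\mathbf E}a^i)^{1/i}$ is a seminorm. It satisfies Jensen's inequality $|\tilde{\mathbf E}a|\le\|a\|$ and Hölder's inequality $|\tilde{\mathbf E}[a^{i-s}e^s]|\le\|a\|^{i-s}\|e\|^s$. Also, forms $U\preceq V$ in $\ell$ satisfy $\tilde{\mathbf E}U^{i/2}\le\tilde{\mathbf E}V^{i/2}$.

**Model of computation.** We count arithmetic operations on reals. We search for pseudo-expectations by the ellipsoid method, always in an explicitly bounded region. The search either returns a feasible point or fails. It fails only if the feasible region contains no ball of radius $2^{-\mathrm{poly}(n^k)}$. To output a halfspace we also solve one linear program of size $\mathrm{poly}(d/\epsilon)$, which we count as polynomial time.

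## 4 Tame Subsamples

Fix points $x_1,\dots,x_N\in\mathbb R^n$. We view distributions on $[N]$ as distributions on these points. Let $K=C K_0^2\Lambda^2$, so that $K\lesssim1$.

**Definition 4.1.** A distribution $\rho$ on $[N]$ is *tame* if $\rho_i\le\alpha^{-3}/N$ for all $i$ and there is a log-concave $\nu$ with the following properties.

- **(T1)** Every convex set $\mathcal C=\{P\le0\}$ with $\deg P\le k$ has $\rho(\mathcal C)\le2\sqrt{\nu(\mathcal C)}+1/k$.
- **(T2)** For $j\in\{2,\Lambda,4k\}$, every degree-$j$ pseudo-expectation satisfies
$$\tilde{\mathbf E}\,\mathbf E_\rho\ell(x)^j\le(Kj)^{j/2}\,\tilde{\mathbf E}\big(\mathbf E_\nu\ell(x)^2\big)^{j/2}.$$

**Lemma 4.2.** *Suppose $\mathrm{lc}_\mu(A)>\alpha$, and draw $N\ge(n/\alpha)^{Ck}$ independent points from $\mu$. With probability at least $0.99$, some tame distribution is supported on the points that lie in $A$.*

*Proof.* Choose a log-concave $\nu_0$ such that the restriction $\xi$ of $\mu\wedge\nu_0$ to $A$ has mass at least $\alpha$. Let $s$ be the supremum of $\xi(\mathcal C)^2/\nu_0(\mathcal C)$ over closed convex sets of positive $\nu_0$-measure. Then $\alpha^2\le s\le1$.

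Choose $\mathcal C_0$ with ratio at least $s/2$. Let $\rho_0$ and $\nu$ be the normalized restrictions of $\xi$ and $\nu_0$ to $\mathcal C_0$. Both $\xi(\mathcal C_0)$ and $\xi(\mathcal C_0)/\nu_0(\mathcal C_0)$ are at most $1$, and their product is at least $\alpha^2/2$. Hence
$$\rho_0\le2\alpha^{-2}\mu,\qquad\rho_0\le2\alpha^{-2}\nu .$$
Applying the definition of $s$ to $\mathcal C\cap\mathcal C_0$ gives $\rho_0(\mathcal C)^2\le2\nu(\mathcal C)$ for every closed convex $\mathcal C$.

View $\mu$ as a mixture in which $\rho_0$ has weight $\alpha^2/2$. Let $\hat\rho$ be uniform on the sample points drawn from that component. By the Chernoff and VC inequalities, with probability at least $0.99$ there are at least $\alpha^2N/4$ such points, and $|\hat\rho-\rho_0|\le1/(100k)$ on all sets $\{P\le0\}$ with $\deg P\le4k$.

Work in the linear span of the support of $\nu$, in coordinates with $\mathbf E_\nu xx^\top=\mathrm{Id}$. Fix $j\in\{2,\Lambda,4k\}$ and a pseudo-expectation with $\tilde{\mathbf E}|\ell|^j\le1$. The seminorm $\phi(x)=(\tilde{\mathbf E}\ell(x)^j)^{1/j}$ is at most $|x|$. For a standard Gaussian $G$ we have $\mathbf E\phi(G)^j\le(j-1)!!\le j^{j/2}$.

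The mean of $\nu$ has norm at most $1$ and its covariance is at most $\mathrm{Id}$. So Fact 3.2(a) gives $\mathbf E_\nu\phi\le1+K_0\sqrt j$. Put $T=\sqrt{Kj/2}$. Fact 3.1(a) gives $\nu(\phi>T)\le\alpha^2/200$, and therefore $\hat\rho(\phi>T)\le0.02$.

Thus for each such $\tilde{\mathbf E}$ there is $w\in[0,1]^N$ with
$$\mathbf E_{\hat\rho}w\ge0.98,\qquad\mathbf E_{\hat\rho}\big[w\,\tilde{\mathbf E}\ell(x)^j\big]\le T^j .$$
The last expression is bilinear in $(w,\tilde{\mathbf E})$. By the minimax theorem, one vector $w^{(j)}$ works for all these pseudo-expectations.

Let $w$ be the pointwise minimum of the three vectors $w^{(j)}$, and let $\rho\propto w\hat\rho$. The normalizing constant is at least $0.94$, so $\rho\le\hat\rho/0.94$. This gives the bound on $\rho_i$ and (T1). Rescaling $\ell$ gives (T2). ∎

A *weighting* is a vector $\omega\in[0,1]^N$. Its *mass* is $|\omega|=\frac1N\sum_i\omega_i$. Let $\pi_\omega\propto\omega$ and $\rho_\omega\propto\omega\rho$ be the associated probability distributions. We say that $\omega$ *retains* $\rho$ if $\mathbf E_\rho\omega\ge1/2$.

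**Lemma 4.3.** *Let $\rho$ be tame with witness $\nu$, let $\omega$ retain $\rho$, and let $Q$ be a form.*

(a) *$|\omega|\ge\alpha^3/2$, $\ \rho_\omega\le2\rho$, and $\rho_\omega\le\alpha^{-4}\pi_\omega$.*

(b) *If $\mathbf E_\nu Q>0$, then $\rho(Q\le\theta\,\mathbf E_\nu Q)\le C\theta^{1/4}+1/k$.*

(c) *$c\,\mathbf E_\nu Q\le(\mathbf E_{\rho_\omega}\sqrt Q)^2\le\mathbf E_{\rho_\omega}Q\le4K\,\mathbf E_\nu Q$.*

*Proof.* Part (a) follows from $\rho_i\le\alpha^{-3}/N$ and $\mathbf E_\rho\omega\ge1/2$. Part (b) combines (T1) with Fact 3.1(b).

By (a) and (b), $\rho_\omega(Q>\theta\,\mathbf E_\nu Q)\ge1/2$ for a small constant $\theta$, whenever $\mathbf E_\nu Q>0$. This gives the first inequality in (c). The second is Jensen's inequality, and the third follows from (T2) with $j=2$. ∎

In particular, $\rho$ and $\nu$ are supported in the span of the support of $\pi_\omega$. **Whenever we process a weighting $\omega$, we write $\pi=\pi_\omega$ and work in that span, in coordinates with $\mathbf E_\pi xx^\top=\mathrm{Id}$.** Then $|\ell|^2=\mathbf E_\pi\ell(x)^2$.

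## 5 Finding Certificates by Reweighting

The main result of this section concerns unlabeled points only. Put $\gamma=\alpha^38^{-k}$.

**Proposition 5.1 (Certificate List).** *Given $N\ge n$ points and a set $I\subseteq[N]$, one can compute in time $N^{\mathrm{poly}(k)}$ a list of $N^{O(k^7)}$ weightings supported on $I$, with the following property.*

*Let $\rho$ be tame and supported on $I$, and let $\ell^*$ be negative on the support of $\rho$. Then there are a weighting $\omega$ in the list and a polynomial $P$ of degree at most $k+1$ such that the vector $v_i=\omega_iP(x_i)$ satisfies*
$$v_i\,\ell^*(x_i)\ge0\ \text{ for all }i,\qquad\|v\|_2\le\sqrt N,\qquad\sum_{i\in I}v_ip_i\le-\gamma N\ \text{ for all }p\in[\alpha,1]^I .$$

For the analysis, fix such $\rho$ and $\ell^*$, and a witness $\nu$. The algorithm knows none of them. The *loss* of an operation on $\omega$ is the decrease it causes in $\mathbf E_\rho\omega$.

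### 5.1 Removing Heavy Tails

Let $L=K^2\Lambda^{10}$, so that $L\lesssim1$. Call $\omega$ *regular* if
$$\mathbf E_\pi\ell(x)^j\le(Lj)^{j/2}|\ell|^j\qquad\text{for all }\ell\text{ and }j\in\{\Lambda,4k\}.$$

A *filter step* searches, for both values of $j$, for a degree-$j$ pseudo-expectation with
$$\tilde{\mathbf E}|\ell|^j\le1,\qquad\tilde{\mathbf E}\,\mathbf E_\pi\ell(x)^j\ge(Lj/2)^{j/2}.$$
Suppose $\omega$ is not regular. Average the point mass at a violating unit vector with any pseudo-expectation obeying the first inequality. The result is feasible, so the feasible region contains a ball of the required size. Hence if both searches fail, $\omega$ is regular.

If a search succeeds, set $q_i=\tilde{\mathbf E}\ell(x_i)^j$ and replace $\omega_i$ by $\omega_i(1-q_i/q_{\max})$. The maximum is over the support of $\omega$. Each step removes a point from the support, so there are at most $N$ steps.

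Before the update, the step also produces *outer cuts*. For each tuple $z_1,\dots,z_{j/2-1}$ of points in the support, let
$$Q(x)=\tilde{\mathbf E}\Big[\ell(x)^2\prod_s\ell(z_s)^2\Big],\qquad\omega'=\omega\cdot\mathbf 1\{Q>2\,\mathbf E_\pi Q\}.$$
Markov's inequality gives $|\omega'|\le|\omega|/2$.

**Lemma 5.2.** *Suppose $\omega$ retains $\rho$ and a filter step is performed. Then one of the following holds.*

(i) *The loss of the update is at most $2\alpha$ times the decrease in $|\omega|$.*

(ii) *Some outer cut has loss at most $\Lambda^{-2}$.*

*Proof.* The loss of the update is at most $\mathbf E_\rho q/q_{\max}$. The decrease in mass is $|\omega|\,\mathbf E_\pi q/q_{\max}$. So if $\mathbf E_\rho q\le\alpha^4\mathbf E_\pi q$, then (i) follows from Lemma 4.3(a).

Otherwise, (T2) and (2) give $\tilde{\mathbf E}(\mathbf E_\nu\ell(x)^2)^{j/2}>(L/(4K))^{j/2}$. Put $U=\mathbf E_{\rho_\omega}\ell(x)^2$, $V=\mathbf E_\pi\ell(x)^2$ and $L_1=cL/(4K)$. By Lemma 4.3(c),
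$$\tilde{\mathbf E}U^{j/2}>L_1^{j/2}\ge L_1^{j/2}\,\tilde{\mathbf E}V^{j/2}.$$
So for some $i$, the product $Z=U^iV^{j/2-1-i}$ satisfies $\tilde{\mathbf E}[UZ]>L_1\tilde{\mathbf E}[VZ]$.

This $Z$ is a convex combination of products $\prod_s\ell(z_s)^2$. Therefore one of our forms has $\mathbf E_{\rho_\omega}Q>L_1\mathbf E_\pi Q$. For this form, Lemma 4.3(c) gives
$$2\,\mathbf E_\pi Q<(8K/L_1)\,\mathbf E_\nu Q\le C\Lambda^{-10}\,\mathbf E_\nu Q .$$
By Lemma 4.3(b), its cut has loss at most $C\Lambda^{-2.5}+1/k\le\Lambda^{-2}$. ∎

In the analysis of Sections 5.2–5.4, $\omega$ is regular and retains $\rho$. Let $M=\mathbf E_{\rho_\omega}xx^\top$. We have $\mathbf E_{\rho_\omega}\ell(x)^2\le(\alpha^{-4}\mathbf E_\pi\ell(x)^\Lambda)^{2/\Lambda}\le2L\Lambda|\ell|^2$. Also $4Lk\le R^2$. Thus
$$M\lesssim\mathrm{Id},\qquad\big(\mathbf E_\pi\ell(x)^{4k}\big)^{1/(4k)}\le R\,|\ell|.\tag{3}$$

### 5.2 The Sign-Matching Polynomial

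Rescale $\ell^*$ so that $|\ell^*|=1$. This is possible because $\ell^*$ is nonzero on the support of $\rho_\omega$.

**Lemma 5.3.** *If $\mathbf E_\pi(1-\ell^*(x)/R)^k>B$, then $\omega$ satisfies the conclusion of Proposition 5.1. Otherwise $\mathbf E_{\rho_\omega}\ell^*(x)^2\lesssim k^{-0.6}$.*

*Proof.* Write $z=\ell^*(x)$ and $P_0=z(1-z/R)^k$. Since $k$ is even, $zP_0\ge0$. For $z\ge0$ we have $(1-z/R)^k\le1+(z/R)^k$. By (3) and Cauchy–Schwarz, the positive part of $P_0$ has $\mathbf E_\pi P_0^+\le2$. Also,
$$\mathbf E_\pi P_0^2\le(\mathbf E_\pi z^4)^{1/2}\big(\mathbf E_\pi(1-z/R)^{4k}\big)^{1/2}\le L\Lambda\,4^k\le8^k .$$

Suppose $\mathbf E_\pi(1-z/R)^k>B$. The region $z\ge-1/k$ contributes at most $e+1<4$ to this expectation. Hence $\mathbf E_\pi P_0^-\ge(B-4)/k\ge3/\alpha$. For every $p$ with values in $[\alpha,1]$ we get $\mathbf E_\pi[pP_0]\le2-3=-1$. Since $|\omega|\ge\alpha^3/2$, the polynomial $P=8^{-k/2}P_0$ has the required properties.

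Now suppose $\mathbf E_\pi(1-z/R)^k\le B$. Since $z<0$ on the support of $\rho$, we get $\mathbf E_{\rho_\omega}(1+|z|/R)^k\le B\alpha^{-4}$. Jensen's inequality and (2) give $\mathbf E_{\rho_\omega}|z|\le2k^{-0.3}$. Apply Lemma 4.3(c) to the form $z^2$. ∎

### 5.3 Rounding along a Random Walk

In the second case of Lemma 5.3, $\ell^*$ satisfies with slack the two constraints defining
$$W=\big\{\ell:\ |\ell|^2\le2,\ \ \mathbf E_\pi(1-\ell(x)/R)^k\le2B\big\}.$$
Put $r=k^6$, $\sigma=k^{-0.7}$ and $\lambda=\sigma/\sqrt r$. Let $\mathcal S$ be the set of all sums $\lambda(\pm z_1\pm\dots\pm z_t)$ with $0\le t<r$ and each $z_i$ in the support of $\pi$. It has $N^{O(k^6)}$ elements.

Let $\tilde{\mathbf E}$ be a degree-$2k$ pseudo-expectation. For $S\in\mathcal S$, write $a=1-\ell(S)$. When $\tilde{\mathbf E}a^{k-2}>0$, define
$$\tilde{\mathbf E}_S[\,\cdot\,]=\frac{\tilde{\mathbf E}[a^{k-2}\,\cdot\,]}{\tilde{\mathbf E}a^{k-2}},\qquad\ell_S=\tilde{\mathbf E}_S\ell,\qquad Q_S(x)=\tilde{\mathbf E}_S\big(\ell(x)-\ell_S(x)\big)^2 .$$
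Then $\tilde{\mathbf E}_S$ is a pseudo-expectation of degree $k+2$, and $Q_S$ is a form.

**Lemma 5.4 (Rounding).** *If $\tilde{\mathbf E}$ satisfies the constraints of $W$, then some $S\in\mathcal S$ has*
$$\tilde{\mathbf E}a^{k-2}\ge2^{-k},\qquad\tilde{\mathbf E}_S(a-1)^2\le1/10,\qquad\mathbf E_{\rho_\omega}Q_S\lesssim k^{-0.2}.$$

*Proof.* Let $\|q\|=(\tilde{\mathbf E}q^k)^{1/k}$. For any vector $S$, define
$$\Phi(S)=\|1-\ell(S)\|,\qquad\Phi_0(S)=\|\ell(S)\|,\qquad F=\Phi^3,\qquad F_0=\Phi_0^3 .$$
All four functions are convex. The constraint $|\ell|^2\le2$ makes $\Phi$ and $\Phi_0$ $\sqrt2$-Lipschitz. The other constraint and Lemma 4.3(a) give
$$\mathbf E_{\rho_\omega}\Phi(x/R)^k\le2B\alpha^{-4}.\tag{4}$$

**Step 1: the potential is small at a Gaussian point.** We show that $G\sim\mathcal N(0,\sigma^2M)$ satisfies
$$\mathbf EF(G)-1\lesssim1/R.\tag{5}$$

Consider the convex set $\mathcal C=\{x:\Phi(x/R)^k\le4B\alpha^{-4}\}$. It is a sublevel set of a polynomial of degree at most $k$. By (4), $\rho_\omega(\mathcal C)\ge1/2$. So $\rho(\mathcal C)\ge1/4$, and (T1) gives $\nu(\mathcal C)\ge0.01$.

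Let $b$ and $\Sigma$ be the mean and covariance of $\nu$ conditioned on $\mathcal C$, and put $M'=\Sigma+bb^\top$. By Fact 3.1(b), $M'$ is within constant factors of $\mathbf E_\nu xx^\top$. Lemma 4.3(c) and (3) then give
$$M\lesssim M'\lesssim\mathrm{Id}.$$

Let $G'\sim\mathcal N(0,\Sigma)$. By Fact 3.2(b) and (2), the variable $Y=\Phi((b+G'/K_0)/R)$ is at most $1+1/R$ with probability at least $1/2$. As a function of a standard Gaussian, $Y$ has Lipschitz constant $\lesssim1/R$. By Gaussian concentration, $(Y-1)^+$ has $L^3$ norm $\lesssim1/R$.

Let $\chi$ be an independent standard normal, and put $H=G'+\chi b\sim\mathcal N(0,M')$. Then
$$\Phi\big(H/(K_0R)\big)\le Y+\sqrt2\,(1+|\chi|)\,|b|/R .$$
Since $|b|\lesssim1$, this gives $\mathbf EF(H/(K_0R))-1\lesssim1/R$. Finally $\sigma R=k^{-0.1}$, so $\sigma^2M\preceq M'/(K_0R)^2$. Convexity of $F$ now gives (5).

**Step 2: passing to the walk.** We first bound a Taylor remainder. Let $Z(s)=\Phi(S+sh)^k$. Hölder's inequality gives $|Z^{(i)}|\le k^iZ^{1-i/k}\Phi_0(h)^i$ for $i\le3$. So where $Z>0$, the third derivative of $Z^{3/k}$ is at most $18k^2\Phi_0(h)^3$ in absolute value. If instead $Z(s_0)=0$ for some $s_0$, then $Z^{3/k}=|s-s_0|^3\Phi_0(h)^3$ on the whole line. In both cases,
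$$\Big|\tfrac12F(S+h)+\tfrac12F(S-h)-F(S)-\tfrac12\nabla^2F(S)[h,h]\Big|\le3k^2\Phi_0(h)^3,\tag{6}$$
where $\nabla^2F=0$ at zeros of $F$. The same bound holds for $F_0$.

Let $S_t$ be a sum of $t$ independent steps $\pm\lambda x$, with $x\sim\rho_\omega$ and uniform signs. We compare these with steps $\lambda G''$, where $G''\sim\mathcal N(0,M)$. Both kinds of step are symmetric and have second moment $\lambda^2M$.

Since $\Phi_0(x)\le R(1+\Phi(x/R))$, inequality (4) gives $\mathbf E\Phi_0(x)^3\le(3R)^3$. Also,
$$\mathbf E\Phi_0(G'')^k=(k-1)!!\ \tilde{\mathbf E}(\ell^\top M\ell)^{k/2}\le(2k\|M\|_{\mathrm{op}})^{k/2}\le R^k .$$
So for either kind of step, the expected remainders in (6) over $r$ steps total at most $81k^2r(\lambda R)^3\le1/k$.

Replacing the steps by Gaussian ones, one at a time, and using (5), we get
$$\mathbf EF(S_r)-1\lesssim1/R,\qquad\mathbf EF_0(S_t)\le(2k\sigma^2\|M\|_{\mathrm{op}})^{3/2}+2/k\lesssim k^{-0.6}\quad(t\le r).$$
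Let $\mathcal H(S)=\mathbf E_{\rho_\omega}\nabla^2F(S)[x,x]$, which is nonnegative. Summing (6) along the walk, starting from $F(0)=1$, gives
$$\mathbf EF(S_r)\ge1+\frac{\lambda^2}2\sum_{t<r}\mathbf E\,\mathcal H(S_t)-\frac1k .$$
For uniform $t<r$, therefore, $\mathbf E\,\mathcal H(S_t)\lesssim1/(\sigma^2R)=k^{0.8}$. By Markov's inequality there are $S\in\mathcal S$ and $0<\zeta\lesssim k^{-0.2}$ with
$$\mathcal H(S)\lesssim k^{0.8},\qquad\Phi_0(S)\le\zeta/4 .$$

**Step 3: a small Hessian means small pseudo-variance.** Fix this $S$ and write $\Phi=\Phi(S)\ge1/2$. By Jensen's inequality, $\tilde{\mathbf E}a^{k-2}\ge(1-\zeta/4)^{k-2}\ge2^{-k}$.

For every real $u$,
$$(1-u)^{k-2}u^2\le\zeta^2(1-u)^{k-2}+\zeta^2(2u/\zeta)^k .$$
This is immediate when $|u|\le\zeta$, and otherwise follows from $|1-u|\le2|u|/\zeta$. It is a univariate inequality, so we may substitute $u=\ell(S)$ and apply $\tilde{\mathbf E}$. Since $\tilde{\mathbf E}(2u/\zeta)^k\le2^{-k}$, we obtain
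$$\tilde{\mathbf E}_S(a-1)^2\le2\zeta^2\le1/10 .$$
In particular $\Phi^k/\tilde{\mathbf E}a^{k-2}=\tilde{\mathbf E}_Sa^2\le4$.

Define the linear function $w(x)=\tilde{\mathbf E}[a^{k-1}\ell(x)]/\Phi^k$. By Hölder's inequality, $|w(x)|\le3|x|$. Differentiating directly,
$$\nabla^2\Phi(S)[x,x]=(k-1)\,\Phi^{1-k}\,\tilde{\mathbf E}\big[a^{k-2}(\ell(x)-w(x)a)^2\big].$$
Since $\nabla^2F\succeq3\Phi^2\nabla^2\Phi$, it follows that
$$\nabla^2F(S)[x,x]\ge\tfrac k{11}\,\tilde{\mathbf E}_S(\ell(x)-w(x)a)^2 .$$
Finally,
$$Q_S(x)\le\tilde{\mathbf E}_S(\ell(x)-w(x))^2\le2\,\tilde{\mathbf E}_S(\ell(x)-w(x)a)^2+2w(x)^2\,\tilde{\mathbf E}_S(a-1)^2 .$$
Averaging over $\rho_\omega$ gives $\mathbf E_{\rho_\omega}Q_S\le22\,\mathcal H(S)/k+36\zeta^2\|M\|_{\mathrm{op}}\lesssim k^{-0.2}$. ∎

### 5.4 Finding a Separating Ellipsoid

**Lemma 5.5.** *From any regular $\omega$ one can compute, in time $N^{\mathrm{poly}(k)}$, a family of $N^{O(k^6)}$ forms, each with $\mathbf E_\pi Q>0$. If $\omega$ retains $\rho$ and $\mathbf E_\pi(1-\ell^*(x)/R)^k\le B$, then one of them satisfies*
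$$\mathbf E_{\rho_\omega}Q\lesssim k^{-0.1}\,\mathbf E_\pi Q .$$

*Proof.* Let $\delta=k^{-0.05}$. Start with an empty list $\ell_1,\ell_2,\dots$ and repeat the following. Forms with $\mathbf E_\pi Q=0$ are dropped from the output.

1. If the list has $8^k$ elements, let $\tilde{\mathbf E}$ be the uniform average over the list. Output all the forms $Q_S$ and stop.
2. Search for a degree-$2k$ pseudo-expectation satisfying the constraints of $W$ and all the constraints $|\ell-\ell_i|^2\ge4\delta^2$. If the search fails, output the forms $\ell_i(x)^2$ and stop.
3. If some $S\in\mathcal S$ has $\mathbf E_\pi Q_S\le\delta^2$, append $\ell_S$ to the list. Otherwise output all the forms $Q_S$ and stop.

We first check that the list lies in $W$ and is $\delta$-separated. Since $a^{k-2}$ is a square, each constraint $u\ge0$ of the search gives $\tilde{\mathbf E}_Su\ge0$. Jensen's inequality then gives $\ell_S\in W$. Moreover $\mathbf E_\pi Q_S=\tilde{\mathbf E}_S|\ell-\ell_S|^2$, so an appended vector satisfies
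$$|\ell_S-\ell_i|^2=\tilde{\mathbf E}_S|\ell-\ell_i|^2-\mathbf E_\pi Q_S\ge3\delta^2 .$$

*Stopping in step 3.* The form given by Lemma 5.4 has $\mathbf E_{\rho_\omega}Q_S\lesssim k^{-0.2}$ and $\mathbf E_\pi Q_S>k^{-0.1}$, as required.

*Stopping in step 2.* By (3), the ball of radius $1/(2k)$ about $\ell^*$ lies in $W$. If $\ell^*$ were at distance at least $3\delta$ from the list, every distribution on that ball would be feasible, and the search would succeed. So some $\ell_i$ is within $3\delta$ of $\ell^*$. Then $\mathbf E_\pi\ell_i(x)^2\ge1/4$. Lemma 5.3 and (3) give $\mathbf E_{\rho_\omega}\ell_i(x)^2\lesssim k^{-0.6}+\delta^2$.

*Stopping in step 1.* Take $S$ from Lemma 5.4. Now $\tilde{\mathbf E}_S$ is a true distribution on the list. Elements with $|a|>2$ have total probability at most $1/10$. Each other element has probability at most $4^k/8^k$. So two independent draws differ with probability at least $1/2$, and separation gives $\mathbf E_\pi Q_S\ge\delta^2/4$. Again $\mathbf E_{\rho_\omega}Q_S\lesssim k^{-0.2}$. ∎

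Each of these forms defines an *inner cut*
$$\omega'=\omega\cdot\mathbf 1\{Q\le\tfrac12\mathbf E_\pi Q\}.$$
Write $Q$ as a sum of squares of linear functions. Regularity and Minkowski's inequality give $\mathbf E_\pi Q^2\le(L\Lambda)^2(\mathbf E_\pi Q)^2$. By the Paley–Zygmund inequality,
$$|\omega'|\le\Big(1-\frac1{4L^2\Lambda^2}\Big)|\omega|.\tag{7}$$
For the form promised by Lemma 5.5, Markov's inequality shows that the loss is $\lesssim k^{-0.1}$.

### 5.5 Proof of Proposition 5.1

Build a tree of weightings with root $\mathbf 1_I$. At each node, apply filter steps until both searches fail, and add the resulting regular weighting to the output list. The children of the node are all the outer cuts produced on the way and all the inner cuts of the regular weighting. Discard any weighting as soon as its mass falls below $\alpha^3/2$.

Outer cuts halve the mass and inner cuts satisfy (7). So the depth is at most $4L^2\Lambda^3$, which is $\lesssim1$ and at most $k$. Each node has $N^{O(k^6)}$ children. This gives the bounds on time and list size.

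For correctness, follow one path from the root.

- At a filter step, perform the update if Lemma 5.2(i) holds. Otherwise move to the outer cut given by (ii).
- At a regular weighting, stop if the first case of Lemma 5.3 holds. Otherwise move to the inner cut given by Lemma 5.5.

As long as $\rho$ is retained, the losses up to and including the next operation are bounded as follows. The updates lose at most $2\alpha$ in total. There are at most $\Lambda$ outer cuts, which lose at most $1/\Lambda$ in total. The number of inner cuts is $\lesssim1$, so their total loss is $\lesssim k^{-0.1}$.

The sum is less than $1/2$. By induction, $\rho$ is retained along the whole path, so the path is never discarded. Since the tree is finite, the path stops in the first case of Lemma 5.3. ∎

## 6 From Certificates to Learning

**Definition 6.1.** A predictor $p:\mathbb R^d\to[-1,1]$ is *$\alpha$-accurate* if the following hold for every halfspace $f$ with $fg\ge0$ almost everywhere, and both signs $s$.

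- **(A1)** $\mathrm{lc}_\mu(\{f=s,\ sp\le-\alpha\})\le\alpha$.
- **(A2)** If $|g|\ge2\alpha$ almost everywhere, then $\mathrm{lc}_\mu(\{f=s,\ |p|<\alpha\})\le\alpha$.
- **(A3)** $\mathbf E_\mu[\mathbf 1_A\,\ell\,(g-p)]\le\alpha$ for every affine $\ell$ with $\mathbf E_\mu\ell^2\le1$, where $A$ is either $\{|p|<\alpha\}$ or $\{p<\alpha\}$.

**Proposition 6.2.** *For every distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, an $\alpha$-accurate predictor can be computed with probability at least $0.99$ in time $2^{\mathrm{polylog}(d/\alpha)}$.*

### 6.1 Refuting an Inaccurate Predictor

Let $N=\lceil(n/\alpha)^{Ck}\rceil$ with $C$ large. Given $p$ and $N$ labeled examples, our test proceeds as follows.

1. Run Proposition 5.1 three times, with $I$ the set of sample points in $\{p\ge\alpha\}$, in $\{p\le-\alpha\}$, and in $\{|p|<\alpha\}$. Add the indicator weightings of the two sets in (A3).
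2. For each weighting $\omega$ obtained, form the subspace $V_\omega=\{(\omega_iP(x_i))_i:\deg P\le k+1\}$ of $\mathbb R^N$.
3. Reject if the projection of $(y_i-p(x_i))_i$ onto some $V_\omega$ has norm at least $\alpha\gamma\sqrt N/2$.

The subspaces do not depend on the labels.

**Lemma 6.3.** *If the labels are drawn independently with means $p(x_i)$, the test rejects with probability at most $0.1$. If the examples are drawn from $\mathcal D$ and $p$ is not $\alpha$-accurate, it rejects with probability at least $0.9$.*

*Proof.* For the first claim, apply Hoeffding's inequality on a $1/2$-net of the unit sphere of each $V_\omega$. The rejection probability is at most
$$N^{O(k^7)}\,5^{(n+1)^{k+1}}\exp(-\alpha^2\gamma^2N/32)\le0.1 .$$

Next suppose (A1) or (A2) fails for some $f$. By symmetry take $s=-1$. By Lemma 4.2, with probability at least $0.99$ a tame distribution is supported on the sample points in the offending set. Shift the threshold slightly, so that $f(x_i)\ell^*(x_i)>0$ for all $i$. Let $v$ be the vector given by Proposition 5.1. Then $v_ig(x_i)\ge0$ for all $i$.

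If (A1) fails, we get $\sum_iv_i(g(x_i)-p(x_i))\ge\gamma N$. If (A2) fails, the same sum is at least $\alpha\sum_i|v_i|\ge\alpha\gamma N$. Here the last step uses Proposition 5.1 with the all-ones vector.

The vector $v$ depends only on the unlabeled points, and $\|v\|_2\le\sqrt N$. By Hoeffding's inequality, $\sum_iv_i(y_i-p(x_i))\ge\alpha\gamma N/2$ with probability at least $0.99$. The test then rejects.

If (A3) fails, take $v_i=\mathbf 1_A(x_i)\ell(x_i)$. By the Markov and Chebyshev inequalities, with probability at least $0.98$ we have $\|v\|_2\le10\sqrt N$ and $\sum_iv_i(y_i-p(x_i))\ge\alpha N/2$. Again the test rejects. ∎

### 6.2 Boosting

*Proof of Proposition 6.2.* Start with $p=0$. A *candidate* is generated as follows. Choose $i\in[N]$ uniformly. Draw the first $i-1$ examples from $\mathcal D$. Draw the last $N-i$ points from $\mu$ and give them labels with mean $p$. Let $T(x,y)$ be the indicator that the test rejects when $(x,y)$ is put in position $i$. The candidate is
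$$\phi(x)=T(x,1)-T(x,-1).$$

Changing the mean of the $i$-th label from $p$ to $g$ raises the rejection probability by $\frac12\mathbf E_\mu[\phi\,(g-p)]$. Suppose $p$ is not accurate. Telescoping over $i$ and using Lemma 6.3, the correlation $\mathbf E_\mu[\phi\,(g-p)]$ has mean at least $1.6/N$. It never exceeds $2$, so it is at least $1/N$ with probability at least $0.3/N$.

In each round, draw $O(N\log N)$ candidates. Estimate their correlations to within $1/(4N)$ from $O(N^2\log N)$ fresh examples. If no estimate reaches $3/(4N)$, stop. Otherwise take a candidate that does, and replace $p$ by $p+\phi/(2N)$, clipped to $[-1,1]$.

An update lowers $\mathbf E_\mu(g-p)^2$ by at least $1/(4N^2)$, so there are at most $4N^2$ updates. By a union bound over the rounds, the final predictor is accurate with probability at least $0.99$.

To evaluate $p(x)$, replay the updates in order. Each needs only the current value at $x$ and its stored examples, with their stored predictions. The total time is $N^{\mathrm{poly}(k)}=2^{\mathrm{polylog}(d/\alpha)}$. ∎

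### 6.3 Proofs of the Main Results

In each proof $p$ is an $\alpha$-accurate predictor, with $\alpha\le1/100$.

*Proof of Theorem 1.5.* Take $\alpha\le\min(\epsilon/4,\beta/2)$ and $h=\mathrm{sign}(p)$. The set $\{h\ne f\}$ is covered by the four sets in (A1) and (A2), and $\mathrm{lc}_\mu$ is subadditive. ∎

*Proof of Theorems 1.6 and 1.7.* Let $U=\{|p|<\alpha\}$. By (A1) and (1), the set of points outside $U$ where $\mathrm{sign}(p)\ne f$ has mass at most $2m\alpha$.

Draw $N_1=O((d/\epsilon)\log(2/\epsilon))$ points from $\mu$, and label those outside $U$ by $\mathrm{sign}(p)$. If $\alpha\le1/(200mN_1)$, then with probability at least $0.99$ all these labels agree with $f$. Find a consistent halfspace $h$ by linear programming. By the VC bound, $\mu(\{h\ne f\}\setminus U)\le\epsilon/2$ with probability at least $0.99$. It remains to ensure that $\mathbf E_\mu[|g|\mathbf 1_U]\le\epsilon/2$.

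For Theorem 1.6, also take $\alpha\le\min(\beta/2,\epsilon/(4m))$. Then (A2) and (1) give $\mu(U)\le\epsilon/2$.

For Theorem 1.7, also take $\alpha\le\epsilon\tau/8$. By (A3),
$$\mathbf E_\mu[\mathbf 1_U|\ell^*||g|]=\mathbf E_\mu[\mathbf 1_U\ell^*g]\le\alpha+\mathbf E_\mu[\mathbf 1_U\ell^*p]\le2\alpha .$$
Hence $\mathbf E_\mu[|g|\mathbf 1_U]\le\mu(|\ell^*|<\tau)+2\alpha/\tau\le\epsilon/2$.

Finally we verify the value of $\tau$ for mixtures. If $\ell^*$ vanishes almost everywhere, replace it by a constant of the appropriate sign. Normalize so that $\mathbf E_\mu(\ell^*)^2=1$. If $\mathrm{Var}_\mu(\ell^*)\le\epsilon/16$, Chebyshev's inequality gives $\mu(|\ell^*|<0.4)\le\epsilon/4$. Otherwise $\ell^*$ has second moment at least $\epsilon/(16\kappa)$ under every component. Fact 3.1(b) then gives $\mu(|\ell^*|<\tau)\le C\tau\sqrt{\kappa/\epsilon}$. So $\tau=c\,\epsilon^{3/2}/\sqrt\kappa$ suffices. ∎

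*Proof of Corollary 1.8.* Let $\mathcal P$ be the target intersection. Replace each negative label by a fair coin, so that $g=\mathbf 1_{\mathcal P}$. Each of the $t$ defining halfspaces $f$ then satisfies $fg\ge0$.

Predict positive when $p\ge\alpha$. By (A1) and (1), the false positives have mass at most $tm\alpha$. By (A3) with $\ell=1$, the false negatives have mass at most $2\alpha$. Take $\alpha\le\epsilon/(tm+2)$. ∎

## Appendix A: The Lower Gaussian Comparison

Fact 3.2(b) is not new. We recall its proof for convenience. After passing to the affine hull and changing coordinates, we may assume that $X$ is isotropic. Let $\|\cdot\|$ be the gauge of $\mathcal C$, which need not be symmetric. Then $\|X\|\le1$ almost surely.

Stochastic localization [Eld13] gives a filtration under which the conditional law of $X$ stays log-concave. Its mean $a_t$ and covariance $A_t$ satisfy
$$da_t=A_t\,dW_t,\qquad dA_t=\sum_iH_{i,t}\,dW_{i,t}-A_t^2\,dt,\qquad a_0=0,\quad A_0=\mathrm{Id}.$$
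Here $W_t$ is a Brownian motion and the $H_{i,t}$ are the slices of the centered third moment tensor.

The Poincaré inequality of [Kla23], applied to quadratic polynomials, gives $\|\sum_iH_{i,t}^2\|_{\mathrm{op}}\le C\log n\,\|A_t\|_{\mathrm{op}}^3$. Let $T$ be the first time the spectrum of $A_t$ leaves $[1/2,2]$. By the matrix Freedman inequality, $\Pr[T<t_0]\le1/2$ for $t_0=c/\log^2n$.

Let $u(t,x)=\mathbf E\|x+\frac12\sqrt{t_0-t}\,G\|$, which is convex in $x$. Before time $T$, the drift of $u(t,a_t)$ is $\frac12\langle\nabla^2u,\,A_t^2-\mathrm{Id}/4\rangle\ge0$. Hence
$$\tfrac12\sqrt{t_0}\,\mathbf E\|G\|=u(0,0)\le\mathbf E\|a_{T\wedge t_0}\|+\Pr[T<t_0]\cdot\tfrac12\sqrt{t_0}\,\mathbf E\|G\| .$$
The conditional mean lies in $\mathcal C$, so $\|a_{T\wedge t_0}\|\le1$. Therefore $\mathbf E\|G\|\le4/\sqrt{t_0}=O(\log n)$, and Markov's inequality gives the claim. ∎
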